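# The Timing of Enclosures: Tenure Security, Property Races, and Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static models of enclosure often have several equilibria, which leaves open when a commons will be enclosed. This paper sets the Cobb-Douglas model of Baker and Conning (2023) in time. Population grows exponentially, plots differ in productivity gains and enclosure costs, and claimants with perfect foresight choose when to file for an enclosure that takes effect after an exponential delay. Selection turns on the security of formal titles relative to customary claims. If titles are at least as secure, then as growth slows and the delay shrinks, all equilibria converge, at all but countably many population levels, to one static equilibrium given by an explicit area rule. This holds even when some enclosures release labor and others absorb it. Limiting wages and net output weakly fall as claims become less secure. With identical labor-releasing plots, the tipping point moves from the global-games threshold toward that of a land monopolist. If instead titles are discounted at least twice as heavily as claims, and no enclosure absorbs labor, nobody files before current rents cover costs. Slow growth then selects the static equilibrium with the highest wage and net output. The factor of two cannot be lowered.

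## 1 Introduction

Commons that had lasted for centuries were often enclosed within a few generations. Boserup (1965) and Demsetz (1967) trace such transitions to the rising value of land. Brenner (1976) stresses whether customary holders could defend their position, and Anderson and Hill (1990) point to races for title. The disagreement matters for any government that must decide how strongly to protect customary claims and what kind of title to offer in their place.

Baker and Conning (2023) show why timing is hard to predict. An enclosure that releases labor lowers the wage and makes further enclosure more profitable. Over a range of population densities, open access and full enclosure are then both equilibria. They locate the tipping point with a global game. Their model is static and its plots are identical, so it cannot say whether claimants who are free to wait, or afraid to, would tip at that point.

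This paper lets claimants choose their dates. Let $\eta$ be the interest rate plus the rate at which an unfiled customary claim is lost. Let $\rho$ be the interest rate plus the rate at which a formal title is lost. Define

$$\beta=1-\rho/\eta .$$

The set of static equilibria does not depend on $\beta$, but the equilibrium that the economy follows does. There are two main results. Both assume Cobb-Douglas production, deterministic exponential growth, and an exponential delay between filing and enclosure.

The first covers $0\le\beta<1$ and any compactly supported distribution of plots. As growth slows and the delay shrinks, every equilibrium converges to the same static equilibrium at all but countably many population levels, and Proposition 3 gives a formula for it. Enclosure decisions need not be strategic complements. A higher $\beta$ weakly lowers the limiting wage and net output. With identical labor-releasing plots, the global-games threshold is obtained only at $\beta=0$. As $\beta\uparrow1$, the threshold falls to the one a monopolist would choose.

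The second result concerns land on which no enclosure absorbs labor. If $\rho\ge2\eta$, nobody files in anticipation of higher rents, and the wage never falls below that of the best static equilibrium (Proposition 6). No limit is needed for this statement. If $\rho<2\eta$, premature rushes occur in some economies (Proposition 7). I do not obtain a selection formula for $\eta<\rho<2\eta$, or for $\rho>\eta$ when some enclosures absorb labor.

Section 2 discusses earlier work. Section 3 builds the model and proves the selection result, and Section 4 draws its consequences for efficiency. Section 5 studies titles of limited duration. Section 6 gives applications and Section 7 concludes.

## 2 Related Literature

Weitzman (1974) and Samuelson (1974) showed that privatizing an open-access resource can raise output while hurting labor. De Meza and Gould (1992) made enforcement a costly private decision and found multiple and inefficient equilibria. Baker and Conning (2023) add technological change and select an equilibrium by the method of Carlsson and van Damme (1993) and Morris and Shin (2003). Serrano-Padial (2026) characterizes global-games selection in large aggregative games with heterogeneous agents and strategic complementarities.

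That competition brings investment forward is familiar from Fudenberg and Tirole (1985), Anderson and Hill (1990), and Lueck (1995). In the present model, the direct effect of a race on the population at which land is enclosed vanishes as growth slows. Its effect through equilibrium selection does not.

The closest work is on dynamic coordination. Perfect foresight with small frictions favors risk-dominant or potential-maximizing equilibria (Matsui and Matsuyama 1995; Hofbauer and Sorger 1999; Oyama, Takahashi, and Hofbauer 2008). Frankel and Pauzner (2000) and Burdzy, Frankel, and Pauzner (2001) obtain uniqueness from moving fundamentals, and Guimaraes and Pereira (2017) allow heterogeneous payoffs. It is also known that details of timing can move the outcome. Examples include lagged externalities (Adserà and Ray 1998), preemption motives (He and Xiong 2012; Guimaraes, Machado, and Pereira 2020), and the speed of learning (Koh, Li, and Uzui 2025). To my knowledge, the selection rule indexed by $\beta$, its validity when agents affect the aggregate in opposite directions, and the threshold $\rho=2\eta$ are new.

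Three tools are borrowed. The uniqueness proof uses the translation argument of Frankel and Pauzner. The nearly conserved quantity in Proposition 3 resembles the Hamiltonian of Hofbauer and Sorger. The passage from local to global conditions in that proof follows the monotonicity argument of screening theory (Myerson 1981).

## 3 Benchmark model

### 3.1 Technology and resources

There is a unit mass of plots and a mass $L$ of mobile workers. An open plot with $l$ workers yields $l^\alpha$, where $0<\alpha<1$. Once enclosed, plot $i$ yields $\theta_i l^\alpha$ and costs $c_i$ per unit of time to protect. The pairs $(\theta_i,c_i)$ have any distribution with compact support in $(0,\infty)^2$. Null sets of plots are ignored.

Workers earn their average product on open land and their marginal product on enclosed land. At a given wage, enclosure therefore multiplies employment on plot $i$ by $\Lambda_i=(\alpha\theta_i)^{1/(1-\alpha)}$. I call the land *displacing* if $\Lambda_i\le1$ for every plot. This is assumed only where stated.

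Define an index of labor demand and an index of rents by

$$Z=1+\int_{\text{enclosed}}(\Lambda_i-1)\,di,\qquad p=(L/Z)^\alpha .$$

The market-clearing wage is $p^{1-1/\alpha}$. An enclosed plot earns the net rent $a_i(p-k_i)$, where

$$a_i=\frac{1-\alpha}{\alpha}\Lambda_i,\qquad k_i=\frac{c_i}{a_i}.$$

The break-even level $k_i$ is the plot's *type*. Enclosing all types up to $k$ gives labor demand

$$D(k)=1+\int_{k_i\le k}(\Lambda_i-1)\,di .$$

This function is right-continuous, has left limits $D(k-)$, and lies between two positive constants. It need not be monotone.

A *static equilibrium* at $L$ is a rent index $q$ and a set of enclosed plots such that $Z=Lq^{-1/\alpha}$, all plots with $k_i<q$ are enclosed, and none with $k_i>q$ are.

### 3.2 Claims, titles, and filing dates

Population at date $t\in\mathbb R$ is $L(t)=e^{gt}$. Write $t(L)$ for the date at which it equals $L$. Each open plot has a claimant, who may file for enclosure at any date. Filing is irrevocable. The enclosure takes effect after an exponential delay with rate $\delta$, independently across plots.

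Until she files, the claimant is replaced by a rival at rate $\lambda_c$. After filing, she loses her title at rate $\lambda_e$, in which case the plot changes hands and its enclosure is unaffected. With interest rate $\iota>0$, put

$$\eta=\iota+\lambda_c,\qquad \rho=\iota+\lambda_e,\qquad R=\rho+\delta,\qquad \beta=1-\rho/\eta .$$

Throughout, $0<2\alpha g\le\min\{\eta,\rho\}$. The benchmark case is $\eta\ge\rho$, which includes permanent titles.

If plot $i$ files at $T_i$, then

$$Z(t)=1+\int_{T_i\le t}(\Lambda_i-1)\big(1-e^{-\delta(t-T_i)}\big)\,di. \tag{1}$$

Hence $Z'=\delta(X-Z)$ almost everywhere, where $X(t)=1+\int_{T_i\le t}(\Lambda_i-1)\,di$. Define two averages of future rents:

$$y(t)=\int_0^\infty Re^{-Rs}p(t+s)\,ds,\qquad v(t)=\int_0^\infty K(s)\,p(t+s)\,ds,$$

where $K(s)=(\rho R/\delta)(e^{-\rho s}-e^{-Rs})$. The first looks ahead to the completion of an enclosure. The second looks over the life of the title. They satisfy

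$$y'=R(y-p),\qquad v'=\rho(v-y). \tag{2}$$

The value of filing at $t$ is

$$a_i\int_0^\infty e^{-\rho s}(1-e^{-\delta s})\big(p(t+s)-k_i\big)\,ds=\frac{a_i\delta}{\rho R}\big(v(t)-k_i\big).$$

A claimant of type $k$, like any successor, therefore chooses $t$ to maximize

$$J_k(t)=e^{-\eta t}\big(v(t)-k\big).$$

An *equilibrium* is a joint distribution of plot characteristics and filing dates in which each $T_i$ maximizes $J_{k_i}$. It is convenient to consider $J_k$ for every $k>0$, whether or not that type is present. By (2),

$$J_k'=-\eta e^{-\eta t}(\phi-k),\qquad\text{where }\ \phi=(1-\beta)y+\beta v. \tag{3}$$

Three facts hold for any pattern of filing.

- **(F1)** Each of $p$, $y$ and $v$ lies between two positive multiples of $L(t)^\alpha$. The constants do not depend on the filing pattern, $\delta$ or $g$. If $\beta\ge0$, the same holds for $\phi$.
- **(F2)** Optimal dates exist and satisfy $\phi=k$. They are bounded uniformly over filing patterns and compact sets of types, and they have a closed graph in $k$. This follows from (F1), since $J_k$ is continuous, negative at early dates, positive at late dates, and tends to zero.
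- **(F3)** If $T$ is optimal for $k$ and $T'$ for $k'>k$, then $T\le T'$. Adding the two optimality inequalities gives $(k'-k)(e^{-\eta T}-e^{-\eta T'})\ge0$.

### 3.3 Decentralized enclosure over time

When some enclosures absorb labor, rents can fall even as population grows. The first proposition shows that the filing index $\phi$ is nevertheless monotone in the benchmark case, provided the delay is short.

**Proposition 1 (Equilibrium Filing).** *An equilibrium exists. If $\eta\ge\rho$, then:*

- **Monotonicity:** *when $\delta\ge\eta-\rho$, the index $\phi$ is nondecreasing in every equilibrium.*
- **Uniqueness:** *when land is displacing, $\phi$ is strictly increasing and the equilibrium is unique, for every $\delta$.*

*Proof:* For existence, follow Mas-Colell (1984). By (F2), filing dates can be confined to a compact interval. The joint distributions with the given marginal on plots form a convex, weakly compact set. By (1), $J_k(t)$ is jointly continuous in $k$, $t$ and the distribution. The correspondence assigning to each distribution those concentrated on optimal dates thus has a closed graph and convex values. Its values are nonempty because the earliest optimal date is monotone in $k$, hence measurable. Such a correspondence on a compact convex subset of a locally convex space has a fixed point (Glicksberg 1952).

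For monotonicity, it suffices by (F2) and (F3) to show that every date is optimal for some type. Suppose $t$ is not. By (F1) and (F2), optimal dates tend to $-\infty$ as the type tends to zero, and to $+\infty$ as it tends to infinity. Let $k$ be the supremum of the types with an optimal date before $t$. By the closed graph property, $k$ has optimal dates on both sides of $t$. Let $t_1<t<t_2$ be the nearest ones. By (F3), nobody files in $(t_1,t_2)$, so $X$ is constant there.

Let $A=\max J_k>0$ and $\psi(s)=v(s)-k-Ae^{\eta s}\le0$. At $t_1$ and $t_2$ we have $\psi=\psi'=0$ and $\psi''\le0$. By (2),

$$h:=\Big(1-\frac1R\frac{d}{ds}\Big)\Big(1-\frac1\rho\frac{d}{ds}\Big)\psi=p-k+A\Big(\frac\eta\rho-1\Big)\Big(1-\frac\eta R\Big)e^{\eta s}.$$

The last coefficient is nonnegative because $\rho\le\eta\le R$. On the interval, $Z$ approaches the constant $X$ exponentially. If $Z\ge X$, then $p$ and $h$ are increasing. If $Z<X$, then $Z$ is concave, so $\log p$, $p$ and $h$ are convex. At both endpoints $h=\psi''/(\rho R)\le0$. In either case, then, $h\le0$ on $[t_1,t_2]$.

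Solving backward from $t_2$ gives $\psi(s)=\int_s^{t_2}K(u-s)h(u)\,du$. Since $K>0$ on $(0,\infty)$ and $\psi(t_1)=0$, both $h$ and $\psi$ vanish on the interval. Then $t$ is optimal for $k$, a contradiction.

If land is displacing, $p$ is strictly increasing, and so is its average $\phi$. Type $k$ files at $T(k)=\phi^{-1}(k)$. Take a second equilibrium, marked by hats, and suppose the maximum $\Delta$ of $T(k)-\hat T(k)$ over the support of types is positive. By (1), $Z(t+\Delta)\le\hat Z(t)$ for all $t$. Hence $\phi(t+\Delta)\ge e^{\alpha g\Delta}\hat\phi(t)$. At $t=\hat T(k)$ for a maximizing $k$, this says $k\ge e^{\alpha g\Delta}k$, which is false. So $T\le\hat T$, and by symmetry $T=\hat T$. ∎

### 3.4 Identical plots

The economy of Baker and Conning shows the mechanism most simply. Let all plots share $a$, $c$, $k$ and $\Lambda<1$. When a fraction $x$ is enclosed, the gross rent is $r(x)=aL^\alpha(1+(\Lambda-1)x)^{-\alpha}$.

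**Proposition 2 (The Tipping Point).** *Let plots be identical with $\Lambda<1$, and fix $\eta\ge\rho$. All plots file at the same date. As $g\to0$ and $\delta\to\infty$, the population at that date converges to the solution $L$ of*

$$(1-\beta)\int_0^1r(x)\,dx+\beta\,r(1)=c. \tag{4}$$

*Proof:* By Proposition 1, all plots file at the date $T$ with $\phi(T)=k$. Substituting $x=1-e^{-\delta s}$ gives

$$\frac{y(T)}{L(T)^\alpha}=\frac R\delta\int_0^1(1-x)^{(\rho-\alpha g)/\delta}\big(1+(\Lambda-1)x\big)^{-\alpha}dx .$$

By dominated convergence this tends to $\int_0^1(1+(\Lambda-1)x)^{-\alpha}dx$, while $v(T)/L(T)^\alpha\to\Lambda^{-\alpha}$. Insert these limits in $a\phi(T)=c$. ∎

A claimant who files slightly earlier starts collecting rent slightly earlier. Her place in the order of completions is uniformly distributed, which accounts for the integral. She also avoids a small risk of losing the whole future stream of rents, which accounts for $r(1)$.

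At $\beta=0$, equation (4) is the global-games condition of Baker and Conning. As $\beta\uparrow1$ it becomes $r(1)=c$, the condition they derive for a monopolistic land syndicate.

### 3.5 Equilibrium selection with heterogeneous land

With heterogeneous plots there may be many static equilibria, and gradual enclosure may alternate with sudden rushes. The following condition identifies the path taken.

**Definition (Sustainable Rents).** Let $0\le\beta<1$. A rent index $q>0$ is *sustainable* at $L$ if

$$F(z,q;L):=\int_z^q\Big[Ls^{-1/\alpha}-D\big((1-\beta)s+\beta q\big)\Big]ds\ \ge0\quad\text{for all }z\in(0,q). \tag{5}$$

Let $p_\beta(L)$ be the largest sustainable index.

To read (5), imagine a rush that ends at $q$. Claimants who expect the index $s$ on completion will file if their type is at most $(1-\beta)s+\beta q$. The first term is the labor demand that would produce the index $s$, and the second is the demand those filings create. On average over each final stretch of the rush, the second must not exceed the first.

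Letting $z\uparrow q$ shows that a sustainable $q$ satisfies

$$q^{1/\alpha}D(q-)\le L. \tag{6}$$

The sustainable set is therefore bounded. It is closed in $(0,\infty)$ and contains all small $q$, so $p_\beta(L)$ exists. It is nondecreasing in $L$, and hence continuous at all but countably many $L$.

**Proposition 3 (Selection by Relative Tenure Security).** *Fix $\eta\ge\rho$ and any distribution of plots as in Section 3.1. Let $g\to0$ and $\delta\to\infty$ at any relative speed, and choose any equilibrium for each $(g,\delta)$. If $p_\beta$ is continuous at $L$, then at date $t(L)$:*

- **Rents:** *the rent index converges to $p_\beta(L)$, which is a static equilibrium at $L$.*
- **Enclosure:** *the mass of open plots with $k_i<p_\beta(L)$ and the mass of enclosed plots with $k_i>p_\beta(L)$ both converge to zero.*

*Proof:* For large $\delta$, Proposition 1 shows that $\phi$ is nondecreasing. By (2) and (3), $v'=\eta(v-\phi)$, so

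$$v(t)=\int_0^\infty\eta e^{-\eta s}\phi(t+s)\,ds. \tag{7}$$

Thus $v$ is nondecreasing and $y\le\phi\le v$.

Let $I$ be the interval of dates on which population lies in a fixed compact interval of $(0,\infty)$. By (F1), this range can be chosen to cover all the dates selected below. The letter $C$ denotes constants independent of $g$, $\delta$ and the equilibrium. Write $N(s)=L(t)s^{-1/\alpha}$, so that $N(p)=Z$.

*Step 1: The economy is usually near rest.* By (1), $\int|Z'|\,dt\le\int|\Lambda_i-1|\,di$. Also $|p'|\le CL(t)^\alpha(g+|Z'|)$, and $g$ times the length of $I$ is constant. Hence $\int_I|p'(t+s)|\,dt\le Ce^{\alpha gs}$ for $s\ge0$. Since $y-p=\int_0^\infty e^{-Rs}p'(t+s)\,ds$ and $X-Z=Z'/\delta$,

$$\int_I\big(|y-p|+|X-Z|\big)\,dt\le C/\delta. \tag{8}$$

*Step 2: An accounting identity.* Define

$$\Gamma(t)=\int_{p(t)}^{y(t)}\big(Z(t)-N(s)\big)\,ds .$$

Since $N$ is decreasing and $N(p)=Z$, we have $0\le\Gamma\le C|y-p|$ on $I$. Almost everywhere,

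$$
\begin{aligned}
\Gamma'&=(Z-N(y))\,y'+(y-p)Z'-g\int_p^yN(s)\,ds\\
&=(X-N(y))\,y'-\rho(y-p)(X-Z)-g\int_p^yN(s)\,ds .
\end{aligned}
$$

Multiply by $1-\beta$ and use $(1-\beta)y'=\phi'-\beta v'$. On $I$, the derivative $v'$ is bounded and $|X-N(y)|\le|X-Z|+C|y-p|$. It follows that

$$\big|(1-\beta)\Gamma'-(X-N(y))\phi'\big|\le C\big(|y-p|+|X-Z|\big).$$

Let $T(j)$ be the first date at which $\phi=j$. Lower types file before this date and higher types after it. So $X(T(j))=D(j)$ unless $j$ is one of the countably many atoms of the type distribution. Integrate, change variables to $j=\phi(t)$, and apply (8). For $t_1<t_2$ in $I$,

$$(1-\beta)\big[\Gamma(t_2)-\Gamma(t_1)\big]=\int_{\phi(t_1)}^{\phi(t_2)}\bigg[D(j)-L(T(j))\Big(\frac{j-\beta v(T(j))}{1-\beta}\Big)^{-1/\alpha}\bigg]dj+O(1/\delta). \tag{9}$$

The fraction equals $y(T(j))$ and is positive. The integrand is nonincreasing in both $L(T(j))$ and $v(T(j))$, and these are nondecreasing in $j$. The next two steps rest on this observation.

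*Step 3: Enclosure is not too early.* On $[t(L),t(L)+g^{-1/2}]$, population converges uniformly to $L$, and the integral of $v'+|y-p|$ is bounded. There is thus a date $t_2$ in this interval with $v'+|y-p|\le Cg^{1/2}$. At that date $\Gamma\to0$ and $v-\phi\to0$. Consider any subsequence along which $v(t_2)$ converges, say to $q$.

Fix $z\in(0,q)$, and set $j_0=(1-\beta)z+\beta q$ and $t_1=T(j_0)$. The left side of (9) is at most $o(1)$. On the right, replace $L(T(j))$ and $v(T(j))$ by their values at $t_2$. This lowers the integrand, and the fraction eventually stays above $z/2$. In the limit,

$$0\ge\int_{j_0}^q\bigg[D(j)-L\Big(\frac{j-\beta q}{1-\beta}\Big)^{-1/\alpha}\bigg]dj=-(1-\beta)F(z,q;L).$$

So $q$ is sustainable. As $v(t(L))\le v(t_2)$, we obtain $\limsup v(t(L))\le p_\beta(L)$.

*Step 4: Enclosure is not too late.* Fix $L'<L''<L$ and let $q_0=p_\beta(L')$.

First, every $q<q_0$ close enough to $q_0$ is sustainable at $L''$. By (6), there is $b>0$ such that $D<L''q_0^{-1/\alpha}$ on $[q_0-2b,q_0)$. Take $q\in(q_0-b,q_0)$. If $z\ge q_0-2b$, the integrand of $F(z,q;L'')$ is positive. For smaller $z$, write

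$$F(z,q;L')=L'\int_z^qs^{-1/\alpha}ds-\frac1{1-\beta}\int_{(1-\beta)z+\beta q}^qD(j)\,dj .$$

This is Lipschitz in $q$ near $q_0$, uniformly in $z$. Hence

$$F(z,q;L'')\ge F(z,q_0;L')-C(q_0-q)+(L''-L')\,b\,q_0^{-1/\alpha},$$

which is positive for $q$ close to $q_0$.

Now suppose that $v(t(L))\le q_0-\varepsilon$ along a subsequence, for some $\varepsilon>0$. Choose $q\in(q_0-\varepsilon,q_0)$ that is sustainable at $L''$ and is not an atom of the type distribution. The function $v$ reaches $q$ after $t(L)$. By (8), within a further time $\delta^{-1/2}$ there is a date $t_1$ at which $|y-p|+|X-Z|\le C\delta^{-1/2}$. At that date

$$L(t_1)\ge L,\qquad q\le v(t_1)\to q,\qquad \Gamma\to0,\qquad X-N(y)\to0 .$$

Pass to a further subsequence with $y(t_1)\to z\in(0,q]$.

If $z=q$, then $\phi(t_1)\to q$ and so $X(t_1)\to D(q)$. This gives $D(q)\ge Lq^{-1/\alpha}$, contradicting (6) at $L''$.

If $z<q$, apply (9) with $t_2=T(q)$. The left side is at least $-o(1)$. On the right, $L(T(j))\ge L$ and $v(T(j))\ge q$, so the upper limit of the right side is at most $-(1-\beta)F(z,q;L)$. But $F(z,q;L)>F(z,q;L'')\ge0$, again a contradiction.

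Hence $\liminf v(t(L))\ge p_\beta(L')$ for every $L'<L$.

*Step 5: Conclusion.* Steps 3 and 4 give $v(t(L))\to p_\beta(L)$ at every continuity point. For a continuity point $L'<L$, we have $t(L)-t(L')\to\infty$, so (7) gives $v(t(L'))\le\phi(t(L))+o(1)$. Together with $\phi\le v$, this shows $\phi(t(L))\to p_\beta(L)$.

By monotonicity, $\phi$ and $v$ converge to $p_\beta(L)$ uniformly on $[t(L)-1,t(L)+1]$. By (3), so does $y$. On that interval $|y''|=R|y'-p'|\le C\delta^2$. Taylor's formula with step $\varepsilon/\delta$ gives $|y'(t(L))|/\delta\le o(1)/\varepsilon+C\varepsilon$ for each $\varepsilon>0$. Thus $p=y-y'/R$ also converges to $p_\beta(L)$.

For any $\varepsilon>0$, types above $p_\beta(L)+\varepsilon$ eventually file after $t(L)$. Types below $p_\beta(L)-\varepsilon$ eventually file by $t(L')$ for some fixed $L'<L$, so all but a vanishing mass of them are enclosed at $t(L)$. Finally, $Z(t(L))\to Lp_\beta(L)^{-1/\alpha}$. The contributions to $Z$ that subsets of the plots of type exactly $p_\beta(L)$ can make form a closed interval. The limit is therefore a static equilibrium. ∎

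### 3.6 Comparative statics

**Proposition 4 (Insecure Claims Advance Enclosure).** *For $0\le\beta<1$:*

- **Monotonicity:** *$p_\beta(L)$ is nondecreasing in $\beta$.*
- **Equal security:** *$p_0(L)$ is the largest maximizer of $\Phi(q)=\int_1^q[Ls^{-1/\alpha}-D(s)]\,ds$.*
- **First possession:** *if land is displacing, or the type distribution has no atoms, then for all but countably many $L$, $p_\beta(L)$ converges to the highest static equilibrium as $\beta\uparrow1$.*

*Proof:* Condition (5) says that the mean of $D$ over $[q-(1-\beta)(q-z),q]$ is at most the mean of $Ls^{-1/\alpha}$ over $[z,q]$. Given $\beta'>\beta$ and $z'\in(0,q)$, choose $z\ge z'$ with $(1-\beta)(q-z)=(1-\beta')(q-z')$. The first mean is the same for $(\beta',z')$ as for $(\beta,z)$, and the second is larger. An index sustainable for $\beta$ is thus sustainable for $\beta'$.

At $\beta=0$, condition (5) reads $\Phi(q)\ge\Phi(z)$ for all $z<q$. Since $\Phi\to-\infty$ at both ends of $(0,\infty)$, the largest such $q$ is the largest maximizer.

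Under either hypothesis of the last part, $D$ has no upward jumps, and the highest static equilibrium is $\bar p(L)=\max\{q:q^{1/\alpha}D(q)\le L\}$. By (6), $p_\beta\le\bar p$. For $L'<L$, any $q$ slightly above $\bar p(L')$ satisfies $q^{1/\alpha}D(q-)<L$. The argument of $D$ in (5) lies in $(\beta q,q)$, so for $\beta$ near one the integrand is positive and $q$ is sustainable. The claim follows at every continuity point of the monotone function $\bar p$. ∎

## 4 The social efficiency of the selected equilibrium

Net output is the wage bill plus the net rents of enclosed land. In a static equilibrium with index $q$ it equals

$$W(q)=Lq^{1-1/\alpha}+\int a_i(q-k_i)^+\,di .$$

The comparison of equilibria below is in the spirit of Weitzman (1974), Samuelson (1974), and de Meza and Gould (1992).

**Proposition 5 (The Cost of a Race).** *Of two static equilibria at the same population, the one with the higher rent index has a strictly lower wage and strictly lower net output. Consequently, in the limit of Proposition 3:*

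- *raising $\beta$ within $[0,1)$ weakly lowers the wage and net output at all but countably many population levels;*
- *both fall discontinuously at every jump of $p_\beta$.*

*Proof:* Let $q_1<q_2$ be static equilibria. In the second, the integral of $\Lambda_i$ over enclosed plots is at most $Z=Lq_2^{-1/\alpha}$. Moving from the first to the second therefore raises net rents by at most

$$(q_2-q_1)\int_{k_i<q_2}a_i\,di\le\frac{1-\alpha}\alpha\,Lq_2^{-1/\alpha}(q_2-q_1).$$

The wage bill falls by $\frac{1-\alpha}\alpha L\int_{q_1}^{q_2}s^{-1/\alpha}ds$, which is strictly more. The first consequence follows from Propositions 3 and 4. For the second, the one-sided limits of $p_\beta$ at a jump are limits of static equilibria, and so are static equilibria at the same population. ∎

Enclosure can raise output in this model. But every discontinuous transition in the limit lowers it, however productive some of the plots involved may be.

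## 5 The extended model: titles of limited duration

Making customary claims as secure as titles only brings $\beta$ down to zero. By Proposition 2, the commons is then still enclosed while open access remains an equilibrium. To do better, titles must be less durable than claims, as with a lease that reverts to the community. Filing early then has a cost, because it also brings forward the date at which the title expires.

### 5.1 Preventing property races

For displacing land, $q^{1/\alpha}D(q-)$ is left-continuous, starts from zero, and jumps only downward. The lowest static equilibrium is therefore

$$\underline p(L)=\min\{q:q^{1/\alpha}D(q-)\ge L\}.$$

Equality holds at the minimizer, and $\underline p$ is left-continuous in $L$. By Proposition 5, this equilibrium has the highest wage and net output.

**Proposition 6 (The Factor of Two).** *Let land be displacing and $\rho\ge2\eta$. Then in every equilibrium:*

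- **No speculative filing:** *for all admissible $g$ and $\delta$, every plot has $p(T_i)\ge k_i$, and $p(t)\le\underline p(L(t))$ at every date.*
- **Selection of the best equilibrium:** *as $g\to0$ with $\delta$ bounded away from zero, the rent index and net output at $t(L)$ converge to those of the lowest static equilibrium, for every $L$.*

*Proof:* Here $\beta\le-1$. Integrating the definitions of $y$ and $v$ by parts gives

$$\phi(t)-p(t)=\int_0^\infty H(s)\,p'(t+s)\,ds,\qquad H(s)=e^{-Rs}\Big[1+\beta\frac R\delta\big(e^{\delta s}-1\big)\Big].$$

The kernel $H$ is positive before some $s^*>0$ and negative after it. Direct integration gives

$$\int_0^\infty H(s)e^{-\delta s}ds=\frac{1+\beta}{R+\delta}\le0 .$$

Use right derivatives. By (1), $-e^{\delta t}Z'(t)=\delta\int_{T_i\le t}(1-\Lambda_i)e^{\delta T_i}di$ is nonnegative and nondecreasing. So are $p$ and $1/Z$. Since $p'=\alpha p\,(g-Z'/Z)$, the function $\omega(s)=e^{\delta s}p'(t+s)$ is nonnegative and nondecreasing. Therefore

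$$\phi(t)-p(t)=\int_0^\infty H(s)e^{-\delta s}\omega(s)\,ds\le\omega(s^*)\,\frac{1+\beta}{R+\delta}\le0 .$$

As $\phi(T_i)=k_i$, this proves $p(T_i)\ge k_i$.

Next fix $t$, let $j=\underline p(L(t))$, and let $T$ be the earliest optimal date for type $j$. By (F3), $Z\ge D(j-)$ up to date $T$. Thus

$$j=\phi(T)\le p(T)\le\big(L(T)/D(j-)\big)^\alpha .$$

Since $j^{1/\alpha}D(j-)=L(t)$, it follows that $T\ge t$. Hence $p(t)\le(L(t)/D(j-))^\alpha=j$.

For the limit, fix $L'<L''<L$ and define $m>0$ by $1+3m=(L''/L')^\alpha$. Let $j_0=\min\{\inf_ik_i,\underline p(L')\}$. Every $j\in[j_0,\underline p(L')]$ satisfies $j^{1/\alpha}D(j-)\le L'$, and so $(L''/D(j-))^\alpha\ge(1+3m)j$.

Suppose all types below such a $j$ have filed by a date $t\ge t(L'')$. Then $Z(t+s)\le D(j-)+e^{-\delta s}$. After a bounded time, at a date $t'$, we have $v(t')\ge p(t')\ge(1+2m)j$. For the type $k=(1+m)j$, and provided $t'\le t(L)$,

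$$e^{\eta t'}J_k(t')\ge mj_0,\qquad e^{\eta t'}J_k(t'+s)\le Ce^{-\eta s/2}.$$

So all types up to $(1+m)j$ have filed within a further bounded time. Neither time bound depends on $g$ or $j$.

Start at $t(L'')$ with $j=j_0$, where the hypothesis is vacuous. Repeat the argument, replacing $j$ by $\min\{(1+m)j,\underline p(L')\}$ each time. After a bounded total time, all types below $\underline p(L')$ have filed and $p\ge\underline p(L')$. Since $t(L)-t(L'')\to\infty$, this happens long before $t(L)$. Letting $L'\uparrow L$ gives $p(t(L))\to\underline p(L)$. The mass of open plots with $k_i<\underline p(L)$ vanishes and no higher type has filed, so net output converges as well. ∎

The reason for the factor of two is simple. Suppose a small rush is about to raise rents. By filing a moment earlier, a claimant gains a moment of rent at a time when, on average, half of the increase has occurred. She also brings the expiry of her title forward, which costs her a fraction $1-\eta/\rho$ of a moment of rent after the whole increase. At $\rho=2\eta$ the two effects of the rush cancel.

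### 5.2 The bound is sharp

**Proposition 7 (Races Below the Threshold).** *Fix $\delta$ and let $\rho<2\eta$. There are an economy of identical displacing plots and a constant $\gamma<1$ such that, for all small $g$, some equilibrium has every plot filing at a date $T$ with $p(T)\le\gamma k$. Both conclusions of Proposition 6 fail in this economy.*

*Proof:* Let $\Lambda=1/(1+\varepsilon)$ with $\varepsilon$ small, and suppose all plots file at $T$. A rent path $e^{zt}$ produces the index $\phi=M(z)e^{zt}$, where

$$M(z)=\frac{\rho R(\eta-z)}{\eta(\rho-z)(R-z)}>0\qquad\text{for }z<\min\{\eta,\rho\}.$$

For $s\ge0$ we have $p(T+s)=p(T)(1+\varepsilon)^\alpha e^{\alpha gs}(1+\varepsilon e^{-\delta s})^{-\alpha}$. With $z_n=\alpha g-n\delta$, it follows that

$$\frac{\phi(T+s)}{p(T)}=(1+\varepsilon)^\alpha\sum_{n\ge0}\binom{-\alpha}n\varepsilon^nM(z_n)e^{z_ns}. \tag{10}$$

At $s=0$, as $g\to0$, this tends to $1+\alpha\varepsilon(1-M(-\delta))+O(\varepsilon^2)$. Now

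$$M(-\delta)=\frac{\rho(\eta+\delta)}{\eta(\rho+2\delta)}<1\quad\Longleftrightarrow\quad\rho<2\eta .$$

For each small $\varepsilon$, the ratio $\phi(T)/p(T)$ is thus at least some $1/\gamma>1$ for all small $g$. The ratio does not depend on $T$, so $T$ can be chosen to make $\phi(T)=k$. By (3), it remains to show that $\phi>k$ after $T$ and $\phi<k$ before it.

If $\beta\ge0$, this holds because $p$ is increasing. Let $\beta<0$. In the derivative of the sum in (10), the term $n=0$ is positive. For small $g$, the term $n=1$ is at least a positive constant times $\varepsilon e^{z_1s}$. Since $zM(z)$ is bounded for $z\le0$, the other terms total $O(\varepsilon^2e^{z_1s})$. So $\phi$ increases after $T$ when $\varepsilon$ is small.

For $s\le0$ we have $p(T+s)=p(T)e^{\alpha gs}$. Solving (2) gives

$$\frac{\phi(T+s)}{p(T)}=M(\alpha g)e^{\alpha gs}+e^{\rho s}\big(Ae^{\delta s}+B\big)$$

for constants $A$ and $B$. Here $A=(1-\beta-\beta\rho/\delta)Y>0$, where $Y>0$ is the amount by which the rush raises $y(T)/p(T)$. Also $A+B=\phi(T)/p(T)-M(\alpha g)>0$ for small $g$, because $M(0)=1$. For $s<0$ the second term is thus at most $A+B$, and the first is below $M(\alpha g)$. Hence $\phi<k$ before $T$, and filing at $T$ is an equilibrium.

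When $\gamma k<L^\alpha<k$, the lowest static equilibrium has no enclosure. In the equilibrium just constructed, the enclosed share at $t(L)$ tends to one. ∎

## 6 Extensions and applications

### 6.1 How much earlier?

Take identical plots with $\alpha=2/3$ and $\theta=1$, so that $\Lambda=8/27$. The table reports the limiting population at enclosure, relative to the level $k^{1/\alpha}$ at which open access ceases to be an equilibrium.

| Tenure regime | $\beta$ | Population at enclosure |
|---|---|---|
| Titles discounted at least twice as heavily as claims | $\le-1$ | 1.00 |
| Equal security | $0$ | 0.59 |
| Claims discounted twice as heavily as titles | $1/2$ | 0.40 |
| First possession | $\uparrow1$ | 0.30 |

At growth of half a percent a year, the second and fourth thresholds are about 140 years apart. The whole gap comes from the interaction among claimants. If $\Lambda=1$, then $\phi=M(\alpha g)L^\alpha$, and as $g\to0$ all four regimes enclose at the same population.

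Two regions with the same technology and demography can thus enclose generations apart because claims are held more securely in one of them. Demography still triggers the transition, as in Boserup, while tenure sets the threshold, which is closer to Brenner's emphasis.

### 6.2 Regulated commons and compensation

Baker and Conning also allow a degree $\mu$ of commons regulation and a rate $\tau$ of compensation. With compensation paid as a flow, these change the coefficients of Section 3.1 to

$$\Lambda_i=\Big(\frac{\alpha\theta_i}{1-\mu(1-\alpha)}\Big)^{1/(1-\alpha)},\qquad a_i=(1-\alpha)(\theta_i\Lambda_i^\alpha-\tau).$$

If the $a_i$ are positive and bounded away from zero, the filing game has the same form. The statements about rents and enclosure in Propositions 1–4 and 6 then hold unchanged. The ranking in Proposition 5 was proved only for $\mu=\tau=0$.

### 6.3 The design of titles

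The condition $\rho\ge2\eta$ is equivalent to $\lambda_e\ge\iota+2\lambda_c$. With secure customary claims and interest at four percent, it calls for titles with an expected life of at most 25 years. Protecting customary claims lengthens the titles that can be offered without starting a race.

This calculation assumes that titles expire at a constant rate and that enclosure costs are flows. If holders must sink investments that they lose at expiry, short titles also discourage useful improvements. The model does not weigh that cost.

## 7 Conclusions

Once claimants can choose when to enclose, the tipping point of a commons depends on the law of tenure. When titles are at least as secure as claims, growth is slow, and delays are short, condition (5) determines the path of enclosure for any mix of labor-releasing and labor-absorbing plots. For identical labor-releasing plots, the global-games and monopoly thresholds are the two ends of one family. On displacing land, discounting titles at least twice as heavily as claims rules out speculative filing, and no smaller ratio does so for all such land.

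These results concern the choice among static equilibria. Even the best of them may fall short of the second-best allocation, so tenure design does not replace compensation or commons governance. Selection remains open for $\eta<\rho<2\eta$, for short titles on land where some enclosures absorb labor, and under uncertain growth.

## References

Adserà, A., and D. Ray. 1998. "History and Coordination Failure." *Journal of Economic Growth* 3: 267–276.

Anderson, T. L., and P. J. Hill. 1990. "The Race for Property Rights." *Journal of Law and Economics* 33: 177–197.

Baker, M. J., and J. Conning. 2023. "A Model of Enclosures: Coordination, Conflict, and Efficiency in the Transformation of Land Property Rights." arXiv:2311.01592.

Boserup, E. 1965. *The Conditions of Agricultural Growth*. London: Allen and Unwin.

Brenner, R. 1976. "Agrarian Class Structure and Economic Development in Pre-Industrial Europe." *Past and Present* 70: 30–75.

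Burdzy, K., D. M. Frankel, and A. Pauzner. 2001. "Fast Equilibrium Selection by Rational Players Living in a Changing World." *Econometrica* 69: 163–189.

Carlsson, H., and E. van Damme. 1993. "Global Games and Equilibrium Selection." *Econometrica* 61: 989–1018.

de Meza, D., and J. R. Gould. 1992. "The Social Efficiency of Private Decisions to Enforce Property Rights." *Journal of Political Economy* 100: 561–580.

Demsetz, H. 1967. "Toward a Theory of Property Rights." *American Economic Review* 57 (2): 347–359.

Frankel, D. M., and A. Pauzner. 2000. "Resolving Indeterminacy in Dynamic Settings: The Role of Shocks." *Quarterly Journal of Economics* 115: 285–304.

Fudenberg, D., and J. Tirole. 1985. "Preemption and Rent Equalization in the Adoption of New Technology." *Review of Economic Studies* 52: 383–401.

Glicksberg, I. L. 1952. "A Further Generalization of the Kakutani Fixed Point Theorem, with Application to Nash Equilibrium Points." *Proceedings of the American Mathematical Society* 3: 170–174.

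Guimaraes, B., C. Machado, and A. E. Pereira. 2020. "Dynamic Coordination with Timing Frictions: Theory and Applications." *Journal of Public Economic Theory* 22: 656–697.

Guimaraes, B., and A. E. Pereira. 2017. "Dynamic Coordination among Heterogeneous Agents." *Journal of Mathematical Economics* 73: 13–33.

He, Z., and W. Xiong. 2012. "Dynamic Debt Runs." *Review of Financial Studies* 25: 1799–1843.

Hofbauer, J., and G. Sorger. 1999. "Perfect Foresight and Equilibrium Selection in Symmetric Potential Games." *Journal of Economic Theory* 85: 1–23.

Koh, A., R. Li, and K. Uzui. 2025. "Inertial Coordination Games." arXiv:2409.08145.

Lueck, D. 1995. "The Rule of First Possession and the Design of the Law." *Journal of Law and Economics* 38: 393–436.

Mas-Colell, A. 1984. "On a Theorem of Schmeidler." *Journal of Mathematical Economics* 13: 201–206.

Matsui, A., and K. Matsuyama. 1995. "An Approach to Equilibrium Selection." *Journal of Economic Theory* 65: 415–434.

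Morris, S., and H. S. Shin. 2003. "Global Games: Theory and Applications." In *Advances in Economics and Econometrics*. Cambridge University Press.

Myerson, R. B. 1981. "Optimal Auction Design." *Mathematics of Operations Research* 6: 58–73.

Oyama, D., S. Takahashi, and J. Hofbauer. 2008. "Monotone Methods for Equilibrium Selection under Perfect Foresight Dynamics." *Theoretical Economics* 3: 155–192.

Samuelson, P. A. 1974. "Is the Rent-Collector Worthy of His Full Hire?" *Eastern Economic Journal* 1: 7–10.

Serrano-Padial, R. 2026. "Equilibrium Selection in Aggregative Games with Strategic Complementarities." *Journal of Mathematical Economics* 122: 103195.

Weitzman, M. L. 1974. "Free Access vs Private Ownership as Alternative Systems for Managing Common Property." *Journal of Economic Theory* 8: 225–234.
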